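# A SHORT PROOF OF THE RISK LIMIT FOR CONTRASTIVE PRINCIPAL COMPONENT REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive principal component regression (C-PCR) uses the same responses to choose a direction and to fit its coefficient, which complicates its risk analysis. We give a short proof of the high-dimensional risk limit of Anonymous (2026) under the original assumptions. Appending the response to the features places the quantities of interest in the last column of one inverse matrix. A trace identity and a second-moment calculation determine that column. Completing a square then gives the length, normalization, and alignment of the selected direction. The proof never separates the factors from the noise, uses no complex analysis, and quotes no random-matrix theorem.

## 1 INTRODUCTION

C-PCR learns a predictor from paired measurements that share a response. It selects a direction by combining response association with agreement between the two views, then fits a ridge coefficient along that direction. Anonymous (2026, Theorem 4.2) computed its limiting prediction risk when dimension and sample size grow proportionally.

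Two kinds of dependence make this calculation difficult. The responses depend on the design through the latent factors, and the selected direction involves an inverse matrix evaluated at a random eigenvalue. The original proof handles the first by analyzing a pure-noise inverse and then restoring the factors and response. It handles the second by proving locally uniform convergence, with derivatives, on complex neighborhoods. Both steps can be avoided.

**Contributions.** We prove the full theorem with three simplifications. First, we treat the response as one more coordinate of the design, so the factors and response enter only through their covariance. Second, we bound the mean squared error of the resulting inverse directly, in place of separate arguments for its fluctuations and its mean. Third, we show that one completed square reduces every limit at the random eigenvalue to limits at fixed real arguments.

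### 1.1 Related work

Anonymous (2026) gives two proofs: a direct one in Section C.2 of that paper, and a longer one through a multiple-response theorem. We know of no other proof, and we compare with the direct one. From it we retain the sum and difference coordinates, the scalar equation for the selected eigenvalue, the refit formula, the deletion of whole pairs, and the threshold calculation. Everything retained is proved again here.

The tools behind our simplifications also have precedents. Dandi et al. (2024) append labels to features and recover ridge regression quantities from Schur complements of an extended resolvent. Our trace calculation is a version of the usual derivation of the Marchenko–Pastur equation (Bai & Silverstein, 2010; Yaskov, 2016). Estimating an error by multiplying its defining equation by the error itself is familiar from Stein's method for concentration (Chatterjee, 2007) and from moment estimates for resolvents (He et al., 2018). Our use of difference quotients is the classical argument that derivatives of convergent convex functions converge (Rockafellar, 1970, Section 25). General resolvent approximations for independent observation vectors are available (Louart, 2026; Stark & Dörnemann, 2026). The two vectors within a pair are dependent here, and we do not use those results.

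**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^{\mathrm T}Mv$. Limits of random variables are in probability unless stated otherwise. Constants in $O(\cdot)$ may depend on fixed parameters, but not on $n$ or $p$.

## 2 Problem setup

**The factor model.** The training units $(x_i,x_i^+,y_i)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, $1\le i\le n$, satisfy

$$
\begin{aligned}
x_i&=U^*\Gamma^{1/2}w_i+W^*\Delta^{1/2}h_i+\epsilon_i,\\
x_i^+&=U^*\Gamma^{1/2}w_i+W^*\Delta^{1/2}h_i^++\epsilon_i^+,\qquad y_i=\vartheta w_{i1}+\xi_i.
\end{aligned}\tag{1}
$$

The shared loadings $U^*=(u_1^*,\dots,u_k^*)$ have strengths $\Gamma=\operatorname{diag}(a_1,\dots,a_k)$. The background loadings $W^*=(v_1^*,\dots,v_{k'}^*)$, with $k'\ge0$, have strengths $\Delta=\operatorname{diag}(b_1,\dots,b_{k'})$.

**Assumption 2.1 (Paired factors)** The matrix $(U^*,W^*)$ has orthonormal columns, and $\vartheta$ and all strengths are positive. Units are iid. The scalar coordinates of $w_i,h_i,h_i^+,\epsilon_i,\epsilon_i^+,\xi_i$ are independent and centered, with fourth moments at most a constant $\mu$ that does not depend on $n,p$. Each has variance one, except that $\operatorname{Var}\xi_i=\sigma^2\ge0$.

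Throughout, $a=a_1$ and $s=\mathbb E y_i^2=\vartheta^2+\sigma^2$.

**The estimator.** Put $Z_i=(x_i+x_i^+)/\sqrt2$ and $D_i=(x_i-x_i^+)/\sqrt2$. In these coordinates, the empirical moments used by C-PCR are

$$
\widehat\Sigma_{\rm tot}=\frac1{2n}\sum_i(Z_iZ_i^{\mathrm T}+D_iD_i^{\mathrm T}),\quad
\widehat\Sigma_{\rm ct}=\frac1{2n}\sum_i(Z_iZ_i^{\mathrm T}-D_iD_i^{\mathrm T}),\quad
\widehat b_{\rm reg}=\frac1{\sqrt2\,n}\sum_iZ_iy_i.
$$

For $\lambda\ge0$, $\tau>0$, and $\rho\ge0$, let $\widehat\Sigma_\tau=\widehat\Sigma_{\rm tot}+\tau I_p$ and $\widehat\Sigma_\rho=\widehat\Sigma_{\rm tot}+\rho I_p$. One-component C-PCR is

$$
\widehat u\in\operatorname*{arg\,max}_{u^{\mathrm T}\widehat\Sigma_\tau u=1}\left\{(u^{\mathrm T}\widehat b_{\rm reg})^2+\lambda u^{\mathrm T}\widehat\Sigma_{\rm ct}u\right\},\qquad
\widehat\beta=\frac{\widehat u^{\mathrm T}\widehat b_{\rm reg}}{\widehat u^{\mathrm T}\widehat\Sigma_\rho\widehat u}\,\widehat u,\tag{2}
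$$

with $\widehat\beta=0$ if the denominator vanishes.

**Prediction target.** On one view of an independent unit, a fixed coefficient $\beta$ has mean squared prediction error

$$
\mathcal R(\beta)=s-2\sqrt a\,\vartheta\,\beta^{\mathrm T}u_1^*+\|\beta\|^2+\sum_{j=1}^ka_j(\beta^{\mathrm T}u_j^*)^2+\sum_{\ell=1}^{k'}b_\ell(\beta^{\mathrm T}v_\ell^*)^2.\tag{3}
$$

This quadratic has minimizer $\beta^*=\sqrt a\,\vartheta u_1^*/(1+a)$ and minimum $\mathcal R_{\rm lin}^*=s-a\vartheta^2/(1+a)$. With $\Sigma_{\rm tot}=\mathbb E[x_ix_i^{\mathrm T}]$, the excess risk is $\|\beta-\beta^*\|_{\Sigma_{\rm tot}}^2$.

**Moments.** Equation (1) gives $\mathbb E[Z_iD_i^{\mathrm T}]=0$, $\mathbb E[D_iy_i]=0$, and

$$
\begin{gathered}
\Sigma_+:=\mathbb E[D_iD_i^{\mathrm T}]=I_p+W^*\Delta W^{*\mathrm T},\qquad
\Sigma_-:=\mathbb E[Z_iZ_i^{\mathrm T}]=\Sigma_++2U^*\Gamma U^{*\mathrm T},\\
\mathbb E[Z_iy_i]=\sqrt{2a}\,\vartheta u_1^*.
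\end{gathered}\tag{4}
$$

## 3 The augmented inverse

### 3.1 Our construction

For any $z>\lambda$ and $\tau>0$, write $c_\pm=z\pm\lambda$ and $t=2z\tau$, and define

$$
M_n(z,\tau)=2(z\widehat\Sigma_\tau-\lambda\widehat\Sigma_{\rm ct})=tI_p+\frac1n\sum_i(c_-Z_iZ_i^{\mathrm T}+c_+D_iD_i^{\mathrm T})\succeq tI_p.\tag{5}
$$

With $g_n=\sqrt2\,\widehat b_{\rm reg}=n^{-1}\sum_iZ_iy_i$ and $s_n=n^{-1}\sum_iy_i^2$, set

$$
u_n(z,\tau)=M_n(z,\tau)^{-1}g_n,\qquad \phi_n(z,\tau)=g_n^{\mathrm T}u_n(z,\tau).\tag{6}
$$

We collect each unit, including its response, in a $(p+1)\times2$ block:

$$
A_i=\begin{pmatrix}\sqrt{c_-}\,Z_i&\sqrt{c_+}\,D_i\\ y_i/\sqrt{c_-}&0\end{pmatrix},\qquad
Q=\Big(tI_{p+1}+\frac1n\sum_iA_iA_i^{\mathrm T}\Big)^{-1}.\tag{7}
$$

Let $e$ be the last coordinate vector of $\mathbb R^{p+1}$. Block inversion gives

$$
Q^{-1}=\begin{pmatrix}M_n&g_n\\g_n^{\mathrm T}&t+s_n/c_-\end{pmatrix},\qquad
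Qe=\frac1{t+s_n/c_--\phi_n}\begin{pmatrix}-u_n\\1\end{pmatrix}.\tag{8}
$$

Thus one column of $Q$ contains both $u_n$ and $\phi_n$. The dependence between features and responses now lies inside the iid blocks $A_i$.

### 3.2 Why fixed arguments suffice

The selected direction is $u_n$ evaluated at a random root of $\phi_n=1$. The next proposition compares it with $u_n$ at any other argument.

**Proposition 3.1 (Selection and a completed square)** Suppose $\phi_n(\widehat z,\tau)=1$ for some $\widehat z>\lambda$. Put

$$
\widetilde u=u_n(\widehat z,\tau),\qquad d_n=2\widetilde u^{\mathrm T}\widehat\Sigma_\tau\widetilde u,\qquad \chi_n=\|\widetilde u\|^2.
$$

Then $\widehat z$ is the maximum value in Equation (2), so it is unique, and

$$
\widehat\beta=\frac{\sqrt2\,\widetilde u}{d_n+2(\rho-\tau)\chi_n},\qquad d_n+2(\rho-\tau)\chi_n\ge\frac1{s_n}.\tag{9}
$$

Moreover, for every $z>\lambda$ and $\tau'>0$,

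$$
\phi_n(z,\tau')-1+(z-\widehat z)d_n+2z(\tau'-\tau)\chi_n=\|\widetilde u-u_n(z,\tau')\|_{M_n(z,\tau')}^2\ge0.\tag{10}
$$

Equation (10) will be used three times. Varying $z$ bounds $d_n$ by difference quotients of $\phi_n$, and varying $\tau'$ does the same for $\chi_n$. Evaluating it at the limiting root shows that $\widetilde u$ is close to $u_n$ at a deterministic argument. Section A.1 proves the proposition.

## 4 High-dimensional prediction theory

**Assumption 4.1 (Proportional regime)**

(i) As $n,p\to\infty$, $p/(2n)\to\gamma\in(0,\infty)$. The parameters $k,k',\Gamma,\Delta,\vartheta,\sigma^2,\lambda,\tau,\rho$ are fixed. The loadings and coordinate distributions may change with the dimension.

(ii) The pair weight obeys

$$
0\le\lambda<\lambda_{\rm ex}:=\frac{2\gamma s+2a\vartheta^2}{1+\tau-2\gamma+\sqrt{(1+\tau-2\gamma)^2+8\gamma\tau}}.\tag{11}
$$

**Theorem 4.2 (Prediction risk; Anonymous, 2026)** Under Assumptions 2.1 and 4.1, the constants $b_*,v_*$ of Section 4.1 are well defined and positive. For every sequence of deterministic unit vectors $f\in\mathbb R^p$,

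$$
f^{\mathrm T}(\widehat\beta-b_*u_1^*)\to0,\qquad \|\widehat\beta\|^2\to v_*.\tag{12}
$$

In particular, $\widehat\beta^{\mathrm T}u_1^*\to b_*$, while $\widehat\beta^{\mathrm T}u_j^*\to0$ for $j\ge2$ and $\widehat\beta^{\mathrm T}v_\ell^*\to0$ for all $\ell$. The total and excess risks satisfy

$$
\mathcal R(\widehat\beta)\to s-2\sqrt a\,\vartheta b_*+v_*+ab_*^2,\tag{13}
$$

$$
\mathcal R(\widehat\beta)-\mathcal R_{\rm lin}^*=\|\widehat\beta-\beta^*\|_{\Sigma_{\rm tot}}^2\to(1+a)\Big(b_*-\frac{\sqrt a\,\vartheta}{1+a}\Big)^2+v_*-b_*^2.\tag{14}
$$

The original statement takes $f$ to be a loading vector. Our argument treats all deterministic directions alike.

### 4.1 Computing the limiting constants

The constants are those of Anonymous (2026).

(i) For $z>\lambda$ and $\tau>0$, let $m=m(z,\tau)>0$ solve

$$
\frac1m=t+c_-r_-+c_+r_+,\qquad r_\pm=\frac1{1+2\gamma c_\pm m}.\tag{15}
$$

Equivalently, $\Psi(m)=1$, where

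$$
\Psi(x)=tx+\frac{c_-x}{1+2\gamma c_-x}+\frac{c_+x}{1+2\gamma c_+x}.
$$

Since $\Psi(0)=0$ and $\Psi'\ge t$ on $[0,\infty)$, there is exactly one solution. The implicit function theorem makes it smooth in $(z,\tau)$, including at $z=\lambda$ when $\lambda>0$.

(ii) Define

$$
\alpha(z,\tau)=\frac{\sqrt{2a}\,\vartheta r_-}{m^{-1}+2ac_-r_-},\qquad
\phi(z,\tau)=2\gamma smr_-+\sqrt{2a}\,\vartheta r_-\,\alpha(z,\tau).\tag{16}
$$

Section A.3 shows that $\phi(z_*,\tau)=1$ for exactly one $z_*>\lambda$.

(iii) With $\alpha_*=\alpha(z_*,\tau)$, put

$$
\begin{gathered}
d_*=-\partial_z\phi(z_*,\tau),\qquad \chi_*=-\frac{\partial_\tau\phi(z_*,\tau)}{2z_*},\\
b_*=\frac{\sqrt2\,\alpha_*}{d_*+2(\rho-\tau)\chi_*},\qquad
v_*=\frac{2\chi_*}{\{d_*+2(\rho-\tau)\chi_*\}^2}.
\end{gathered}\tag{17}
$$

## 5 Conclusions and discussion

The risk limit follows from one column of an augmented inverse and one completed square. Table 1 lists the parts of the original direct proof that this route removes.

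**Table 1:** Comparison with Section C.2 of Anonymous (2026).

| Task | Original direct proof | Present proof |
|---|---|---|
| Approximate the inverse | Pair-replacement variance bounds, then an expansion of the expected inverse | A trace identity and the second-moment identity (21) |
| Include factors and response | Weighted traces, a second quadratic-form estimate across observations, five mixed limits, and a linear system of size $2(k+k')$ | Comparison of the columns (8) and (22) |
| Pass to the random root | Bounds on complex neighborhoods, subsequence extraction, analytic uniqueness, and Cauchy's formula | The completed square (10) |

The proof requires only fourth moments and covers every $\gamma\in(0,\infty)$, including the cases $\lambda=0$, $\rho=0$, and $\sigma^2=0$. We do not treat the multiple-response extension in the original supplement. That result also needs inner products between directions at different roots.

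### AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## SUPPLEMENTARY MATERIAL

**Guide to the proofs.**

(i) Section A.1 proves Proposition 3.1 by Cauchy–Schwarz and an expansion.

(ii) Section A.2 finds the limits of $\phi_n$ and $u_n$ at a fixed argument. It contains all the random-matrix work.

(iii) Section A.3 combines these results to prove Theorem 4.2.

## A Proofs of the main results

### A.1 Finite-sample identities

*Proof of Proposition 3.1.* Write $\widehat M=M_n(\widehat z,\tau)$, so that $\widetilde u^{\mathrm T}\widehat M\widetilde u=g_n^{\mathrm T}\widetilde u=1$. For every $u$, Cauchy–Schwarz gives

$$
2(u^{\mathrm T}\widehat b_{\rm reg})^2=(u^{\mathrm T}\widehat M\widetilde u)^2\le u^{\mathrm T}\widehat Mu=2\widehat z\,u^{\mathrm T}\widehat\Sigma_\tau u-2\lambda u^{\mathrm T}\widehat\Sigma_{\rm ct}u,
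$$

with equality exactly when $u$ is a multiple of $\widetilde u$. Hence the maximum in Equation (2) is $\widehat z$, and every maximizer is proportional to $\widetilde u$. Cauchy–Schwarz also gives

$$
1=\Big(\frac1n\sum_iy_iZ_i^{\mathrm T}\widetilde u\Big)^2\le s_n\cdot2\widetilde u^{\mathrm T}\widehat\Sigma_\rho\widetilde u=s_n\{d_n+2(\rho-\tau)\chi_n\}.
$$

The refit in Equation (2) is unchanged by rescaling $\widehat u$, so substituting $\widetilde u$ proves Equation (9).

Finally, the squared norm in Equation (10) expands to $\widetilde u^{\mathrm T}M_n(z,\tau')\widetilde u-2+\phi_n(z,\tau')$. The identity follows from

$$
M_n(z,\tau')=\widehat M+2(z-\widehat z)\widehat\Sigma_\tau+2z(\tau'-\tau)I_p.\qquad\square
$$

### A.2 Limits at a fixed argument

**Lemma A.1 (Pointwise limits)** Under Assumptions 2.1 and 4.1(i), fix any $z>\lambda$ and $\tau>0$. For deterministic unit vectors $f\in\mathbb R^p$,

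$$
\phi_n(z,\tau)\to\phi(z,\tau),\qquad f^{\mathrm T}\{u_n(z,\tau)-\alpha(z,\tau)u_1^*\}\to0.
$$

*Proof of Lemma A.1.* Define

$$
C=\operatorname{diag}(c_-,c_+),\quad R=\operatorname{diag}(r_-,r_+),\quad
\bar\Sigma=\mathbb E[A_1RA_1^{\mathrm T}],\quad \bar Q=(tI_{p+1}+\bar\Sigma)^{-1}.
$$

Equation (4) gives $\|\bar\Sigma\|=O(1)$. We show that $Qe$ and $\bar Qe$ have the same deterministic projections in the limit, and then compute $\bar Qe$.

*Moments of one block.* For a deterministic matrix $S$ and vector $v$,

$$
\mathbb E\Big\|\frac{A_1^{\mathrm T}SA_1}n-\frac{\operatorname{tr}S}n\,C\Big\|=O(n^{-1/2}\|S\|),\qquad
\mathbb E\|A_1^{\mathrm T}v\|^4=O(\|v\|^4).\tag{18}
$$

To see this, let $\omega$ list the independent scalar coordinates of the first unit. For any deterministic $T$, the summands in

$$
\omega^{\mathrm T}T\omega-\mathbb E[\omega^{\mathrm T}T\omega]=\sum_jT_{jj}(\omega_j^2-\mathbb E\omega_j^2)+\sum_{j<l}(T_{jl}+T_{lj})\omega_j\omega_l
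$$

are uncorrelated, so $\operatorname{Var}(\omega^{\mathrm T}T\omega)\le2\mu\|T\|_F^2$. The columns of $A_1$ are $B_-\omega$ and $B_+\omega$ for deterministic matrices with $\|B_\pm\|=O(1)$. Each entry of $A_1^{\mathrm T}SA_1$ therefore has variance $O(\|S\|_F^2)=O(n\|S\|^2)$.

By the moments in Section 2, the two columns are uncorrelated. Their covariances differ from $c_-I_{p+1}$ and $c_+I_{p+1}$ by matrices of bounded norm and rank at most $k+k'+1$. Thus $\mathbb E[A_1^{\mathrm T}SA_1]=(\operatorname{tr}S)C+O(\|S\|)$, which proves the first bound. Taking $S=vv^{\mathrm T}$ in these mean and variance estimates proves the second.

*Deleting a block.* Let $Q_i$ be the inverse in Equation (7) with the $i$th summand omitted. It is independent of $A_i$. Put $K_i=A_i^{\mathrm T}Q_iA_i/n$ and $G_i=(I_2+K_i)^{-1}$. The Woodbury identity gives

$$
Q_i-Q=\frac1nQ_iA_iG_iA_i^{\mathrm T}Q_i,\qquad QA_i=Q_iA_iG_i.\tag{19}
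$$

The matrices $Q,Q_i,\bar Q$ have norm at most $1/t$, and $\|G_i\|\le1$. Since $0\preceq Q_i-Q\preceq t^{-1}I_{p+1}$ and this difference has rank at most two, its trace lies in $[0,2/t]$.

*The trace.* Put $m_n=\operatorname{tr}Q/(2\gamma n)$. Applying Equation (18) conditionally with $S=Q_i$ gives $\mathbb E\|K_i-2\gamma m_nC\|=O(n^{-1/2})$. For $K,K'\succeq0$, the resolvent identity gives $\|(I+K)^{-1}-(I+K')^{-1}\|\le\|K-K'\|$. Hence, uniformly in $i$,

$$
\mathbb E\|G_i-(I_2+2\gamma m_nC)^{-1}\|=O(n^{-1/2}).\tag{20}
$$

Take the trace of $I_{p+1}=tQ+n^{-1}\sum_iQA_iA_i^{\mathrm T}$. By Equation (19) and $K_iG_i=I_2-G_i$,

$$
p+1=t\operatorname{tr}Q+\sum_i\operatorname{tr}(I_2-G_i).
$$

Dividing by $2\gamma n$ and using Equation (20) yields $\Psi(m_n)\to1=\Psi(m)$. Because $\Psi'\ge t$, we obtain $m_n\to m$. Equation (20) now gives $G_1\to R$ in probability, and therefore in $L^2$ by boundedness.

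*The second moment.* Fix a deterministic unit vector $v\in\mathbb R^{p+1}$, and define

$$
\begin{aligned}
\delta&=v^{\mathrm T}(Q-\bar Q)e,&\qquad \eta&=v^{\mathrm T}Q(\bar\Sigma-A_1A_1^{\mathrm T})\bar Qe,\\
\delta'&=v^{\mathrm T}(Q_1-\bar Q)e,&\qquad \eta'&=v^{\mathrm T}Q_1(\bar\Sigma-A_1RA_1^{\mathrm T})\bar Qe.
\end{aligned}
$$

The resolvent identity gives

$$
\delta=\frac1n\sum_iv^{\mathrm T}Q(\bar\Sigma-A_iA_i^{\mathrm T})\bar Qe.
$$

Multiply by $\delta$ and take expectations. Since $Q$ and $\delta$ are symmetric functions of the iid blocks, $\mathbb E\delta^2=\mathbb E[\delta\eta]$. Also, $\delta'$ is a function of $Q_1$, and $\mathbb E[\eta'\mid Q_1]=0$ by the definition of $\bar\Sigma$. Thus $\mathbb E[\delta'\eta']=0$, and

$$
\mathbb E\delta^2=\mathbb E[\delta(\eta-\eta')]+\mathbb E[(\delta-\delta')\eta'].\tag{21}
$$

If $v_1,v_2$ have norms bounded by a constant and are independent of $A_1$, then $\|A_1^{\mathrm T}v_1\|\,\|A_1^{\mathrm T}v_2\|$ is bounded in $L^2$, by Equation (18) and Cauchy–Schwarz. This shows that $\|\eta'\|_{L^2}=O(1)$. With Equation (19), it also shows that $\|\delta-\delta'\|_{L^2}=O(n^{-1})$, and that

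$$
\eta-\eta'=v^{\mathrm T}(Q-Q_1)\bar\Sigma\bar Qe-(A_1^{\mathrm T}Q_1v)^{\mathrm T}(G_1-R)(A_1^{\mathrm T}\bar Qe)
$$

satisfies

$$
\mathbb E|\eta-\eta'|\le O(n^{-1})+O(1)\,(\mathbb E\|G_1-R\|^2)^{1/2}\to0.
$$

Since $|\delta|\le2/t$, both terms in Equation (21) tend to zero. Hence $v^{\mathrm T}(Q-\bar Q)e\to0$.

*The last column.* By Equation (4),

$$
\bar Q^{-1}=\begin{pmatrix}\bar M&\bar g\\\bar g^{\mathrm T}&t+r_-s/c_-\end{pmatrix},\qquad
\bar M=tI_p+c_-r_-\Sigma_-+c_+r_+\Sigma_+,\qquad
\bar g=\sqrt{2a}\,\vartheta r_-u_1^*.
$$

Equation (15) gives $\bar Mu_1^*=(m^{-1}+2ac_-r_-)u_1^*$, so $\bar M^{-1}\bar g=\alpha u_1^*$. It also gives $r_-/c_-=1/c_--2\gamma mr_-$. The Schur complement of $\bar M$ is therefore $t+s/c_--\phi$, and

$$
\bar Qe=\frac1{t+s/c_--\phi}\begin{pmatrix}-\alpha u_1^*\\1\end{pmatrix}.\tag{22}
$$

The denominator does not depend on $n$, and it is positive because $\bar Q\succ0$. Chebyshev's inequality gives $s_n\to s$. Comparing Equations (8) and (22) along $v=e$ proves $\phi_n\to\phi$. Comparing them along $v=(f^{\mathrm T},0)^{\mathrm T}$ then proves the second limit. □

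### A.3 The prediction risk

*Proof of Theorem 4.2.* We omit the second argument of $\phi$, $\phi_n$, and $u_n$ when it equals the selection ridge $\tau$.

*The root.* By Equation (5),

$$
\frac{M_n(z,\tau)}{z+\lambda}=\frac{2z\tau}{z+\lambda}I_p+\frac{z-\lambda}{z+\lambda}\cdot\frac1n\sum_iZ_iZ_i^{\mathrm T}+\frac1n\sum_iD_iD_i^{\mathrm T}.
$$

This matrix is nondecreasing in $z$, and constant if $\lambda=0$. Thus $(z+\lambda)\phi_n(z)$ is nonincreasing, and constant if $\lambda=0$. Lemma A.1 transfers both properties to $(z+\lambda)\phi(z)$. Since $\phi>0$, it follows that $\phi$ decreases strictly to zero.

If $\lambda=0$, then $\phi(z)$ is a positive multiple of $1/z$, so $\phi(0+)=\infty$. If $\lambda>0$, evaluate Equation (15) at $z=\lambda$. There $r_-=1$, and $x=1/(\lambda m)$ satisfies $x=2\tau+2x/(x+4\gamma)$, or

$$
x^2-2(1+\tau-2\gamma)x-8\gamma\tau=0.
$$

The positive solution is the denominator in Equation (11). Hence

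$$
\phi(\lambda+)=(2\gamma s+2a\vartheta^2)m=\lambda_{\rm ex}/\lambda>1.
$$

In both cases, $\phi(z_*)=1$ has a unique solution $z_*>\lambda$.

Fix $0<\varepsilon<\min(z_*-\lambda,\tau)$. By Lemma A.1, $\phi_n(z_*-\varepsilon)>1>\phi_n(z_*+\varepsilon)$ with probability tending to one. On that event, continuity gives a root $\widehat z$ with $|\widehat z-z_*|<\varepsilon$, and Proposition 3.1 applies. As $\varepsilon$ is arbitrary, $\widehat z\to z_*$.

*Three uses of the completed square.* First, evaluate Equation (10) at $(z_*\pm\varepsilon,\tau)$:

$$
\frac{1-\phi_n(z_*+\varepsilon)}{z_*+\varepsilon-\widehat z}\le d_n\le\frac{\phi_n(z_*-\varepsilon)-1}{\widehat z-z_*+\varepsilon}.
$$

As $n\to\infty$, the bounds converge to the right and left difference quotients of $-\phi$ at $z_*$. Letting $\varepsilon\downarrow0$ proves $d_n\to d_*$. In particular, $(z_*-\widehat z)d_n\to0$.

Second, evaluate Equation (10) at $(z_*,\tau\pm\varepsilon)$ and apply Lemma A.1:

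$$
\frac{1-\phi(z_*,\tau+\varepsilon)}{2z_*\varepsilon}+o_{\Pr}(1)\le\chi_n\le\frac{\phi(z_*,\tau-\varepsilon)-1}{2z_*\varepsilon}+o_{\Pr}(1).
$$

Letting $\varepsilon\downarrow0$ proves $\chi_n\to\chi_*$.

Third, evaluate Equation (10) at $(z_*,\tau)$ and use the lower bound in Equation (5):

$$
2z_*\tau\|\widetilde u-u_n(z_*)\|^2\le\phi_n(z_*)-1+(z_*-\widehat z)d_n\to0.
$$

Lemma A.1 therefore gives $f^{\mathrm T}(\widetilde u-\alpha_*u_1^*)\to0$ for deterministic unit vectors $f$.

*Coefficient and risk.* Passing to the limit in the inequality of Equation (9) gives $d_*+2(\rho-\tau)\chi_*\ge1/s>0$. Equation (16) gives $\alpha_*>0$, and $\chi_n\ge(\widetilde u^{\mathrm T}u_1^*)^2$ gives $\chi_*\ge\alpha_*^2$. Thus $b_*$ and $v_*$ are well defined and positive.

The formula for $\widehat\beta$ in Equation (9) now yields Equation (12). The sums in Equation (3) have a fixed number of terms, so substitution proves Equation (13). Subtracting $\mathcal R_{\rm lin}^*=s-a\vartheta^2/(1+a)$ proves Equation (14). □
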